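# A nonmonotone Armijo-type line search converges along gradient-related directions without bounds on its SR1, PSB or damped Broyden matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone line search of Ahookhosh, Amini and Bahrami takes its trial step from a quasi-Newton model. Its convergence theorem assumes that the model curvature is bounded and bounded away from zero. We keep the gradient-related directions and the parameter restrictions of that theorem, and remove the curvature assumption for the SR1, PSB and Powell-damped Broyden updates, with any skipping rule. For every continuously differentiable objective that is bounded below, all accumulation points are stationary. The gradients tend to zero if the initial level set is bounded. With a Lipschitz gradient and specified skipping rules, we also prove an $O(\epsilon^{-2})$ iteration bound. Without damping the assumption cannot be removed: BFGS fails on a nonconvex $C^2$ function, and every other fixed member of the convex Broyden class fails on a strongly convex function with Lipschitz gradient.

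**Keywords:** unconstrained optimization; nonmonotone line search; quasi-Newton update; global convergence; complexity

**AMS Subject Classifications:** 90C30; 90C53; 65K05

## 1. Introduction

We study the problem
$$\min f(x),\quad x\in\mathbf R^n, \tag{1}$$
for a continuously differentiable $f$, and iterations of the form $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

Armijo's rule [3] shortens a trial step until $f$ decreases sufficiently. Grippo et al. [12] measured this decrease from the largest of several recent values, and Zhang and Hager [25] from a weighted average. Ahookhosh, Amini and Bahrami [1] used the average of Gu and Mo [13],
$$D_0=f_0,\qquad D_{k+1}=\eta_kD_k+(1-\eta_k)f_{k+1},\qquad 0\le\eta_k\le\eta_{\max}<1, \tag{2}$$
in the relaxed test
$$f(x_k+\alpha d_k)\le D_k+\sigma\alpha\left[g_k^Td_k+\gamma\|g_k\|^2\right]. \tag{3}$$
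As in Shi and Shen [22], backtracking starts from $s_k=-g_k^Td_k/d_k^TB_kd_k$, where $B_k$ is a quasi-Newton matrix.

The main theorem of [1], Theorem 3.3, states that $g_k\to0$. Its proof uses a Lipschitz gradient, directions satisfying
$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\| \tag{4}$$
with $\gamma<c_1$, and two further hypotheses:

**(H1)** The level set $\mathcal L=\{x: f(x)\le f_0\}$ is bounded.

**(H2)** There are $0<m\le M$ such that $m\|d_k\|^2\le d_k^TB_kd_k\le M\|d_k\|^2$ for all $k$.

Condition (4) can be tested at each iteration and restored by taking $d_k=-g_k$. Hypothesis (H2) is more troublesome.

- It concerns the output of the algorithm, so it cannot be checked in advance.
- It follows from (4) when $d_k=-B_k^{-1}g_k$, but not for other directions, including a steepest descent fallback.
- It can be enforced by truncating the curvature, but this changes the method and introduces thresholds that must be guessed.

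Later work on averaged line searches has weakened the smoothness requirements for trial steps confined to a fixed interval [8,14]. It has also established convergence of the iterates under the Kurdyka–Łojasiewicz property [14,21] and complexity bounds [11]. These analyses do not address whether a quasi-Newton update can drive the trial steps to zero too quickly.

Unbounded matrices have been studied mainly for trust-region methods, under growth conditions and with a Lipschitz gradient. Powell [20] allowed $\|B_k\|$ to grow linearly in $k$. Diouane, Habiboullah and Orban [10] obtained sharp complexity bounds when $\|B_k\|=O(k^p)$: they are $O(\epsilon^{-2/(1-p)})$ for $0\le p<1$, and exponential in $\epsilon^{-2}$ for $p=1$.

In this article we determine whether (H2) is needed for the classical updates. We retain (2), the restriction $\gamma<c_1$, and a slightly weaker form of (4).

- For SR1, PSB and the damped Broyden class, it is not needed, and neither is a growth condition or a Lipschitz gradient. If $f\in C^1$ is bounded below, all accumulation points are stationary. Under (H1), $g_k\to0$. Updates may be skipped arbitrarily (Theorem 3.2).
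- With a Lipschitz gradient and specified skipping rules, these updates need $O(\epsilon^{-2})$ iterations. The coefficient of $\epsilon^{-2}$ does not depend on $n$ or $B_0$. Under the Polyak–Łojasiewicz inequality the function values converge R-linearly (Theorems 4.2 and 4.3).
- In the undamped convex Broyden class, (H2) cannot be dropped for any fixed parameter. On convex functions that are bounded below and have a Lipschitz gradient, it can be dropped exactly for BFGS (Corollary 3.3 and Theorems 5.1 and 5.2).

To our knowledge these results are new, apart from the convex BFGS case, which follows from Powell's trace estimate [18]. Frobenius norm, trace and determinant potentials are classical tools [5,6,18]. The SR1 potentials in [23,24] rely on the approximation dominating a positive definite Hessian. In Section 4 we use a determinant with an imaginary shift, which needs no such ordering.

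Section 2 describes the algorithm and the updates. Global convergence is proved in Section 3 and rates in Section 4. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. The nonmonotone line search algorithm and its updates

Set
$$p_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad u_k=\frac{d_k}{\|d_k\|},\quad v_k=\frac{y_k}{\|p_k\|},\quad q_k=u_k^TB_ku_k .$$
If $q_k>0$, let $\kappa_k=q_k$. Otherwise, as in [1], let $\kappa_k=q_k+j$, where $j$ is the smallest integer exceeding $-q_k$. In that case $\kappa_k\in(0,1]$. The trial step is
$$s_k=-\frac{g_k^Td_k}{\kappa_k\|d_k\|^2}. \tag{5}$$
We use the shift only in (5) and do not store it in $B_k$; see Remark 1.

**Direction assumption.** There are $c_1>0$ and $c\in(0,1]$ such that
$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad g_k^Td_k\le-c\|g_k\|\|d_k\|. \tag{6}$$
Condition (4) implies (6) with $c=c_1/c_2$.

**Algorithm 2.1**

(i) **Initialization.** Choose $x_0$, a symmetric $B_0$, $\rho\in(0,1)$, $\sigma\in(0,\frac12)$, $\eta_{\max}\in[0,1)$ and $\gamma\in[0,c_1)$. Set $k=0$.

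(ii) **Stopping test.** Stop if $g_k=0$.

(iii) **Direction and step.** Choose $d_k$ satisfying (6). Let $\alpha_k$ be the largest element of $\{s_k,\rho s_k,\rho^2s_k,\dots\}$ satisfying (3), and set $x_{k+1}=x_k+\alpha_kd_k$.

(iv) **Updates.** Form $D_{k+1}$ by (2), form a symmetric $B_{k+1}$, increase $k$ and return to (ii).

Asymptotic statements refer to infinite runs. To describe the updates, we drop the index $k$ and put $z=Bu$ and $r=v-z$. The formulas are standard [17].

**(U1) SR1.** Provided $r^Tu\ne0$,
$$B_+=B+\frac{rr^T}{r^Tu}.$$

**(U2) PSB.**
$$B_+=B+ru^T+ur^T-(r^Tu)uu^T.$$

**(U3) Damped Broyden class** [2,19]. Here $B_0\succ0$, $\delta\in(0,1)$ is fixed, and $\phi\in[0,1]$ may vary with $k$. Let $\theta=1$ if $v^Tu\ge\delta q$, and $\theta=(1-\delta)q/(q-v^Tu)$ otherwise. Put
$$\hat v=\theta v+(1-\theta)z,\qquad b=\hat v^Tu=\max\{v^Tu,\delta q\},\qquad w=\frac{\hat v}{b}-\frac zq,$$
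$$B_+=B-\frac{zz^T}{q}+\frac{\hat v\hat v^T}{b}+\phi\, q\,ww^T. \tag{7}$$
Then $\theta\in(0,1]$ and $B_+\succ0$.

A run uses one of these families. Unless a rule is specified, any update may be skipped, which means $B_+=B$. SR1 must be skipped when $r^Tu=0$.

The *undamped* Broyden update is (7) with $\hat v=v$ and $b=v^Tu$, skipped when $v^Tu\le0$. The values $\phi=0$ and $\phi=1$ give BFGS and DFP.

**Lemma 2.1.** *Algorithm 2.1 is well defined, and $f_{k+1}\le D_{k+1}\le D_k$. In particular, $x_k\in\mathcal L$. With $\nu=(1-\eta_{\max})\sigma c(1-\gamma/c_1)$,*
$$D_k-D_{k+1}\ge\nu\|g_k\|\|p_k\|. \tag{8}$$
*If $\alpha_k=s_k$, then*
$$\|p_k\|\ge c\|g_k\|/\kappa_k. \tag{9}$$
*If $\alpha_k<s_k$, then some $\xi_k$ on the segment $[x_k,x_k+p_k/\rho]$ satisfies*
$$\|\nabla f(\xi_k)-g_k\|>(1-\sigma)c\|g_k\|. \tag{10}$$

*Proof.* Suppose $f_k\le D_k$, as holds for $k=0$. The ordinary Armijo inequality then implies (3), so backtracking terminates. By (6), $\gamma\|g_k\|^2\le(\gamma/c_1)|g_k^Td_k|$. Hence
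$$D_k-f_{k+1}\ge\sigma(1-\gamma/c_1)|g_k^Tp_k|\ge\sigma c(1-\gamma/c_1)\|g_k\|\|p_k\|.$$
Together with (2), this gives $f_{k+1}\le D_{k+1}$ and (8). Inequality (9) follows from (5) and (6).

If $\alpha_k<s_k$, the step $\alpha_k/\rho$ was rejected, so $f(x_k+p_k/\rho)>f_k+\sigma g_k^Tp_k/\rho$. The mean value theorem gives $\xi_k$ with
$$(\nabla f(\xi_k)-g_k)^Tp_k>(1-\sigma)|g_k^Tp_k|.$$
Now (6) yields (10). ■

The next property constrains an update only when the model greatly overestimates the observed curvature.

**Definition.** A family of updates is *dissipative* if there are $\varepsilon_0>0$ and a real function $\Psi$ on its matrices such that:

- the largest eigenvalue $\lambda_{\max}$ is bounded above on every sublevel set of $\Psi$;
- $\Psi(B_+)\le\Psi(B)$ whenever $q>0$ and $\|v\|\le\varepsilon_0q$.

Skipping updates preserves this property.

**Lemma 2.2.** *Each of* (U1), (U2) *and* (U3) *is dissipative. Moreover, the PSB formula satisfies*
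$$\|B_+\|_F^2\le\|B\|_F^2-q^2+2\|v\|^2. \tag{11}$$
*For* (U3), *put $a=(1-\delta)/2$. There are $\varepsilon_0\in(0,\delta)$ and $C>0$, depending only on $\delta$, such that* (7) *satisfies*
$$B_+\preceq B-a\frac{zz^T}{q}+C\frac{vv^T}{q}\qquad\text{whenever }\|v\|\le\varepsilon_0q. \tag{12}$$

*Proof.* For SR1, the conditions $q>0$ and $\|v\|\le q/2$ give $r^Tu=v^Tu-q<0$. Thus $B_+\preceq B$, and we take $\Psi=\lambda_{\max}$.

For PSB, let $P=I-uu^T$. Then $B_+=PBP+vu^T+uv^T-(v^Tu)uu^T$, and
$$\|B_+\|_F^2=\|PBP\|_F^2+2\|v\|^2-(v^Tu)^2,\qquad \|B\|_F^2=\|PBP\|_F^2+2\|z\|^2-q^2 .$$
Since $\|z\|\ge|q|$, this proves (11). We take $\Psi=\|\cdot\|_F$ and $\varepsilon_0=1/2$.

For (U3), suppose $\|v\|\le\varepsilon_0q$ with $\varepsilon_0<\delta$. Then $b=\delta q$, and $e=1-\theta-\delta$ satisfies
$$|e|\le\frac{(1-\delta)\varepsilon_0}{1-\varepsilon_0}\le\varepsilon_0 .$$
We have $\hat v=\theta v+(\delta+e)z$ and $\delta q\,w=\theta v+ez$. Therefore, for any $t>0$,
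$$\hat v\hat v^T\preceq(1+t)(\delta+\varepsilon_0)^2zz^T+(1+1/t)vv^T,\qquad q\,ww^T\preceq\frac{2vv^T+2\varepsilon_0^2zz^T}{\delta^2q}.$$
After substitution in (7), the coefficient of $zz^T/q$ is at most
$$-1+(1+t)(\delta+\varepsilon_0)^2/\delta+2\varepsilon_0^2/\delta^2 .$$
This tends to $-2a$ as $t,\varepsilon_0\to0$. Fixing both small enough proves (12), with $C=(1+1/t)/\delta+2/\delta^2$.

Decrease $\varepsilon_0$ so that $C\varepsilon_0^2\le a$. Taking traces in (12) gives
$$\operatorname{tr}B_+-\operatorname{tr}B\le-aq+C\varepsilon_0^2q\le0.$$
The matrices are positive definite, so $\Psi=\operatorname{tr}$ has the required properties. ■

## 3. Global convergence

We first describe a run whose gradients stay away from zero. No assumption on the matrices is made here.

**Lemma 3.1.** *Let $f\in C^1$ be bounded below. Every run of Algorithm 2.1 satisfies*
$$\sum_k\|g_k\|\|p_k\|<\infty. \tag{13}$$
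*If $\liminf_k\|g_k\|>0$, then $\sum_k1/\kappa_k<\infty$, $q_k\to+\infty$ and $\|v_k\|/q_k\to0$.*

*Proof.* Since $D_k\ge f_k\ge\inf f$, summing (8) gives (13).

Suppose $\|g_k\|\ge\epsilon>0$ for all $k$. Then $\sum\|p_k\|<\infty$, so $x_k$ converges to some $\bar x$. Continuity of $\nabla f$ gives $y_k\to0$.

The segments $[x_k,x_k+p_k/\rho]$ shrink to $\bar x$, so (10) can hold only finitely often. Thus $\alpha_k=s_k$ for large $k$, and (9) gives $1/\kappa_k\le\|p_k\|/(c\epsilon)$. It follows that $\sum1/\kappa_k<\infty$.

In particular $\kappa_k>1$ for large $k$, and then $\kappa_k=q_k$. Hence $q_k\to+\infty$ and, for large $k$,
$$\frac{\|v_k\|}{q_k}=\frac{\|y_k\|}{\kappa_k\|p_k\|}\le\frac{\|y_k\|}{c\epsilon}\to0. \qquad■$$

**Theorem 3.2.** *Let $f\in C^1(\mathbf R^n)$ be bounded below, and let $\{x_k\}$ be generated by Algorithm 2.1. Assume one of the following:*

(a) *the matrices come from a dissipative family, such as* (U1), (U2) *or* (U3), *with arbitrary skipping;*

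(b) *the matrices are arbitrary and $\sum_k1/\kappa_k=\infty$.*

*Then $\liminf_k\|g_k\|=0$, and every accumulation point of $\{x_k\}$ is stationary. If $\nabla f$ is uniformly continuous on the set of iterates, in particular if* (H1) *holds, then*
$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose $\liminf\|g_k\|>0$. Lemma 3.1 rules out (b). Under (a), it gives $k_0$ such that $q_k>0$ and $\|v_k\|\le\varepsilon_0q_k$ for $k\ge k_0$. Hence $\Psi(B_k)\le\Psi(B_{k_0})$ for these $k$. Then $q_k\le\lambda_{\max}(B_k)$ is bounded above, which contradicts $q_k\to+\infty$. Thus $\liminf\|g_k\|=0$.

The remaining argument is familiar from trust-region theory [17, Chapter 4]. Suppose $\|g_{k_j}\|\ge2\epsilon>0$ along a subsequence. Let $l_j>k_j$ be the first index with $\|g_{l_j}\|<\epsilon$. By (13),
$$\|x_{l_j}-x_{k_j}\|\le\frac1\epsilon\sum_{k\ge k_j}\|g_k\|\|p_k\|\to0,\qquad\text{whereas}\qquad\|g_{l_j}-g_{k_j}\|\ge\epsilon .$$
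This is impossible if $x_{k_j}$ converges, so all accumulation points are stationary. It is also impossible if $\nabla f$ is uniformly continuous on the iterates. Under (H1), the iterates lie in the compact set $\mathcal L$, so this uniform continuity holds. ■

*Remark 1.* Theorem 3.2 also holds if the shift is stored, by replacing $B_k$ with $B_k+jI$ as in [1]. In the contradiction argument, no shift occurs for large $k$.

*Remark 2.* Hypothesis (H2) implies (b), so Theorem 3.2 contains [1, Theorem 3.3]. Condition (b) is also necessary for a prescribed positive sequence $\kappa_k$ to guarantee convergence. If $S=\sum1/\kappa_k<\infty$, take a smooth coercive $f$ equal to $-x$ on $[-1,S+1]$, with $x_0=0$, $B_k=\kappa_k$ and $d_k=-g_k$. Every trial step is accepted, and $g_k=-1$ for all $k$.

*Remark 3.* Part (a) covers runs on which (H2) is false. For $f(x)=|x|^{3/2}$ on $\mathbf R$, SR1 and PSB give $B_{k+1}=y_k/p_k$ when no update is skipped needlessly. The theorem gives $x_k\to0$ on any infinite run, and hence
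$$B_{k+1}\ge\tfrac34\max\{|x_k|,|x_{k+1}|\}^{-1/2}\to\infty.$$

**Corollary 3.3.** *Let $f$ be convex and bounded below, with an $L$-Lipschitz gradient on $\mathbf R^n$. Algorithm 2.1 with $B_0\succ0$ and the undamped BFGS update satisfies $g_k\to0$.*

*Proof.* Cocoercivity gives $\|y_k\|^2\le Ly_k^Tp_k$. As in [18], it follows that $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L$. Thus $\kappa_k\le\operatorname{tr}B_0+kL$, and (b) holds. ■

## 4. Convergence rate analysis

In this section $f_*=\inf f$ is finite, and we make the following assumption.

**(L)** The gradient is $L$-Lipschitz, with $L>0$, on a convex set containing $x+(x'-x)/\rho$ for all $x,x'\in\mathcal L$.

This holds if the gradient is globally Lipschitz, or if $f\in C^2$ and (H1) holds. It implies $\|v_k\|\le L$.

To obtain rates, we specify when updates are skipped. Fix any $\tau\in(0,1)$ and $\omega>0$, and use one of these rules.

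**(R1)** Perform SR1 exactly when $r\ne0$ and $|r^Tu|\ge\min\{\tau\|r\|,\omega\}$.

**(R2)** Perform PSB at every iteration.

**(R3)** Perform the damped update (7) exactly when $b\ge\omega$.

Rule (R1) is the usual SR1 test [17], except that a curvature error of at least $\omega$ is never ignored. Rule (R3) is a cautious test in the spirit of Li and Fukushima [15]. None of the rules uses $L$ or tests the size of $B_k$.

We show that the model curvature is moderate on a fixed proportion of the iterations, up to an initial delay.

**Lemma 4.1.** *Assume* (L) *and one of* (R1)–(R3). *Define, respectively,*
$$\Phi(B)=\tfrac12\log\det(I+B^2/L^2),\qquad \Phi(B)=\|B\|_F^2/L^2,\qquad \Phi(B)=\log\det(I+B/L).$$
*There are positive constants $Q,\ell_1,\ell_2$, depending only on $L,\tau,\omega,\delta$, such that*
$$N_K:=\#\{0\le k<K:\ q_k\le Q\}\ \ge\ \frac{\ell_1K-\Phi(B_0)}{\ell_1+\ell_2}. \tag{14}$$

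*Proof.* We prove that
$$\Phi(B_+)-\Phi(B)\le\begin{cases}-\ell_1,&q>Q,\\ \ell_2,&q\le Q.\end{cases} \tag{15}$$
Since $\Phi\ge0$, summing (15) gives $0\le\Phi(B_0)-\ell_1(K-N_K)+\ell_2N_K$, which is (14).

*Rule* (R1). Let $\mathrm i$ be the imaginary unit, and put
$$R=(B-\mathrm iLI)^{-1},\qquad \tilde v=v-\mathrm iLu.$$
Then $R^T=R$, $\|R\|\le1/L$ and $\|\tilde v\|\le\sqrt2L$. Since $r=\tilde v-(B-\mathrm iLI)u$, we have $Rr=R\tilde v-u$. For a performed update, the rank-one determinant formula gives
$$\frac{\det(B_+-\mathrm iLI)}{\det(B-\mathrm iLI)}=1+\frac{r^TRr}{r^Tu}=\frac{r^TR\tilde v}{r^Tu}.$$
The last numerator has two bounds:
$$|r^TR\tilde v|\le\sqrt2\|r\|,\qquad |r^TR\tilde v|=|(R\tilde v-u)^T\tilde v|\le(2+\sqrt2)L.$$
As $\Phi(B)=\log|\det(B/L-\mathrm iI)|$, we obtain
$$\Phi(B_+)-\Phi(B)\le\log\frac{\min\{2\|r\|,4L\}}{|r^Tu|}. \tag{16}$$
Under (R1), every change in $\Phi$ is therefore at most $\ell_2=\log\max\{2/\tau,4L/\omega\}$.

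Take $Q=L+\max\{\omega,8L\}$. If $q>Q$, then $|r^Tu|\ge q-L>\max\{\omega,8L\}$. The update is performed, and (16) gives (15) with $\ell_1=\log2$.

*Rule* (R2). By (11), inequality (15) holds with $Q=2L$ and $\ell_1=\ell_2=2$.

*Rule* (R3). The inequalities $\lambda-L\le\lambda^2/(\lambda+L)\le\lambda$ for $\lambda>0$ imply
$$q-L\le z^T(B+LI)^{-1}z\le q. \tag{17}$$
A performed update has $b\ge\max\{\delta q,\omega\}$. Also,
$$\hat v\hat v^T\preceq vv^T+zz^T,\qquad q\,ww^T\preceq\frac2\delta\frac{\hat v\hat v^T}{b}+2\frac{zz^T}{q}.$$
Hence, with $C_1=1+(1+2/\delta)/\delta$,
$$B_+\preceq B+C_1\left(\frac{zz^T}{q}+\frac{vv^T}{\omega}\right).$$
Apply the rank-one determinant formula twice, using (17) and $\|v\|\le L$. This bounds every change in $\Phi$ by $\ell_2=\log[(1+C_1)(1+C_1L/\omega)]$.

If $q>\max\{L/\varepsilon_0,\omega/\delta\}$, the update is performed and (12) applies. Since $B-azz^T/q\succeq0$, the same formula and (17) give
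$$\frac{\det(B_++LI)}{\det(B+LI)}\le\left(1-a+\frac{aL}{q}\right)\left(1+\frac{CL}{q}\right).$$
Choose $Q\ge\max\{L/\varepsilon_0,\omega/\delta\}$ so large that the right-hand side is at most $1-a/2$ for $q>Q$. Then (15) holds with $\ell_1=-\log(1-a/2)$. ■

Put
$$\nu_1=\frac{\nu c}{\max\{Q,\,1,\,L/(\rho(1-\sigma))\}}.$$

**Theorem 4.2.** *Let $f$ be bounded below, and assume* (L) *and one of* (R1)–(R3). *If Algorithm 2.1 has $\|g_k\|>\epsilon>0$ for all $k<K$, then*
$$K\le\frac{\Phi(B_0)}{\ell_1}+\left(1+\frac{\ell_2}{\ell_1}\right)\frac{f_0-f_*}{\nu_1\epsilon^2}. \tag{18}$$

*Proof.* If $\alpha_k<s_k$, then (10) and (L) give $\|p_k\|\ge\rho(1-\sigma)c\|g_k\|/L$. If $\alpha_k=s_k$, we use (9). Since $q_k\le Q$ implies $\kappa_k\le\max\{Q,1\}$, inequality (8) yields
$$D_k-D_{k+1}\ge\nu_1\|g_k\|^2\qquad\text{whenever }q_k\le Q. \tag{19}$$
The sequence $D_k$ is nonincreasing and $D_K\ge f_*$. Hence $N_K\nu_1\epsilon^2\le f_0-f_*$, and (14) gives (18). ■

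For $B_0=I$ and fixed $L$, the first term in (18) is $O(n)$. The bound counts iterations and therefore gradient evaluations. It does not count the function values used in backtracking.

The next theorem removes (H2) from the linear rate in [1, Theorem 4.2] for these updates.

**Theorem 4.3.** *In addition to the assumptions of Theorem 4.2, suppose that*
$$\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)\qquad(x\in\mathcal L)$$
*for some $\mu>0$. Then $f_k\to f_*$ R-linearly. If $f$ is strongly convex, $x_k$ converges R-linearly to its minimizer.*

*Proof.* Let $E_k=D_k-f_*$, a nonincreasing sequence, and put
$$\vartheta=\max\{1-\mu\nu_1,\ (1+\eta_{\max})/2\}<1.$$
Consider an index $k$ with $q_k\le Q$. If $f_k-f_*\ge E_k/2$, then (19) gives $E_{k+1}\le\vartheta E_k$. Otherwise $k\ge1$, and (2) gives
$$E_k\le\eta_{k-1}E_{k-1}+\tfrac12(1-\eta_{k-1})E_{k-1}\le\vartheta E_{k-1}.$$
Each such index thus produces a contraction, and each contraction is counted at most twice. Consequently,
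$$f_K-f_*\le E_K\le\vartheta^{N_K/2}E_0,$$
and (14) gives the rate. If $f$ is strongly convex with minimizer $x^*$, then $\|x_K-x^*\|^2$ is at most a constant multiple of $f_K-f_*$. ■

## 5. Counterexamples for undamped updates

Known counterexamples for BFGS [7,9] and DFP [16] use quasi-Newton directions with Wolfe steps. In the examples below the directions satisfy (4), and the failure comes from the trial step alone. Both examples work for all admissible $\rho,\sigma,\eta_k$ and all $0\le\gamma<c_1\le1$.

We use a scaling property. If $f$, $B_0$ and the directions are multiplied by the same positive constant, then so are the subsequent matrices. The trial points and the ordinary Armijo inequality are unchanged.

**Theorem 5.1.** *There are a coercive $f\in C^2(\mathbf R^2)$ and a starting point for which Algorithm 2.1, with $B_0=I$, $d_k=-g_k$ and the undamped BFGS update, converges to a nonstationary point. No update is skipped.*

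*Given $c_2\ge1$, the example can be chosen so that the same run results from using $-B_k^{-1}g_k$ whenever it satisfies* (4), *and $-g_k$ otherwise.*

*Proof.* Fix $h\in(0,1/10]$, and put $h_k=2^{-k}h$ and $t_k=-2h_k$. We first construct data
$$x_k=(t_k,\zeta_k),\qquad g_k=(-m_k,t_k),\qquad \alpha_k=h_k/m_k.$$
Start from $m_0=1$, $\zeta_0=0$ and $B_0=I/h$, and set
$$\zeta_{k+1}=\zeta_k+\frac{2h_k^2}{m_k},\qquad m_{k+1}=m_k+\frac{2h_k^2-\chi_k}{m_k},$$
where $\chi_k\in(0,2h_k^2]$ will be chosen. For any such choices,
$$1\le m_k\le2,\qquad x_{k+1}=x_k-\alpha_kg_k,\qquad g_k^Ty_k=-\chi_k,\qquad y_k^Tp_k=\alpha_k\chi_k>0.$$

We choose $\chi_k$ inductively so that $q_k=1/\alpha_k$ and $\det B_k\le h^{-2}$. Both hold for $k=0$. Suppose they hold at $k$. The BFGS determinant formula gives
$$\det B_{k+1}=\det B_k\,\frac{y_k^Tp_k}{p_k^TB_kp_k}=\det B_k\,\frac{\chi_k}{\|g_k\|^2}\le h^{-2}.$$
The matrix $\bar B=B_k-B_ku_ku_k^TB_k/q_k$ is positive semidefinite and annihilates $g_k$. In two dimensions its trace is $\det B_k/q_k\le h_k/h^2$. Moreover,
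$$g_{k+1}^TB_{k+1}g_{k+1}=y_k^T\bar By_k+\frac{(\|y_k\|^2-\chi_k)^2}{\alpha_k\chi_k}. \tag{20}$$
We need (20) to equal $\|g_{k+1}\|^2m_{k+1}/h_{k+1}$. This target is continuous and bounded as a function of $\chi_k$, and is at least $2/h$.

At $\chi_k=2h_k^2$ we have $y_k=(0,h_k)$, so (20) is at most $h_k^3/h^2+m_kh_k/2\le2h$. As $\chi_k\downarrow0$, it tends to infinity because $\|y_k\|\ge h_k$. The intermediate value theorem supplies $\chi_k$ and completes the induction.

We next realize the data by a function. The numbers $o_k=-m_k-\zeta_k$ satisfy $|o_{k+1}-o_k|\le4h_k^2$. Define $\psi'$ on $[t_k,t_{k+1}]$ by
$$\psi'(t_k+sh_k)=o_k+(o_{k+1}-o_k)(3s^2-2s^3),\qquad0\le s\le1.$$
Extend it continuously by constants to the left of $t_0$ and to the right of $0$. On the $k$th interval $|\psi''|\le6h_k$, and $\psi''$ vanishes at the endpoints. Hence $\psi\in C^2(\mathbf R)$. The function
$$F(t,\zeta)=\psi(t)+t\zeta+\max\{t^2+\zeta^2-1,0\}^3$$
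is coercive and $C^2$. All $x_k$ lie in the unit ball, where $\|\nabla^2F\|\le2$, and $\nabla F(x_k)=g_k$. Since $\alpha_k\le1/10$,
$$F(x_{k+1})\le F(x_k)-\tfrac12\alpha_k\|g_k\|^2.$$
Thus every trial step $s_k=1/q_k=\alpha_k$ is accepted. The iterates converge, while $\|g_k\|\ge1$. Passing to $f=hF$ gives $B_0=I$.

For the last assertion, use the unscaled data. The Cauchy–Schwarz inequality, $B_{k+1}p_k=y_k$ and $g_{k+1}^Tg_k\ge1$ give
$$g_{k+1}^TB_{k+1}^{-1}g_{k+1}\ge\frac{(g_{k+1}^Tp_k)^2}{y_k^Tp_k}\ge\frac{\alpha_k}{\chi_k}\ge\frac1{4h}.$$
Also $\|g_{k+1}\|\le3$. After scaling, therefore, $\|B_k^{-1}g_k\|/\|g_k\|\ge1/(36h^2)$ for $k\ge1$. For small $h$ this exceeds $c_2$, so the quasi-Newton direction is rejected. At $k=0$ the two directions coincide. ■

The second example uses the following extension theorem [4]. Suppose values $H(x)$ and vectors $G(x)$ are given on a set $X\subset\mathbf R^n$, and for some $M_0>0$,
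$$H(x')-H(x)-G(x)^T(x'-x)\ge\frac{\|G(x')-G(x)\|^2}{2M_0}\qquad(x,x'\in X). \tag{21}$$
Then $H$ extends to a convex function on $\mathbf R^n$ whose gradient is $M_0$-Lipschitz and equals $G$ on $X$.

**Theorem 5.2.** *Fix $\phi\in(0,1]$. There are a strongly convex $f$ on $\mathbf R^2$ with Lipschitz gradient, a starting point, and directions satisfying* (4) *with $c_1=1$ and $c_2=\sqrt5$, for which Algorithm 2.1 with $B_0=I$ and the undamped Broyden update converges to a nonstationary point. No update is skipped.*

*Proof.* Put
$$\beta=\frac2{\sqrt\phi},\qquad A=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad F(x)=-(1,1)x+\tfrac12x^TAx.$$
We first run the algorithm on $F$, from $x_0=0$ and $B_0=4\beta I$. Let $e_1,e_2$ be the coordinate vectors. Take $i=1$ for even $k$ and $i=2$ for odd $k$, and set
$$d_k=\frac{\|g_k\|^2}{|g_k^Te_i|}\,e_i.$$
We prove by induction that $q_k\ge4\beta\,2^k$ and that both components of $g_k$ lie in $[-1,-\frac12]$. This holds for $k=0$.

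Given these bounds up to $k$, condition (4) holds, and the trial displacement is $p_k=|g_k^Te_i|e_i/q_k$. It is accepted, because
$$F(x_k+p_k)-F(x_k)=\left(1-\frac1{2q_k}\right)g_k^Tp_k\le\tfrac12g_k^Tp_k.$$
The point $x_{k+1}$ has nonnegative coordinates whose sum is at most $\sum_{l\le k}1/q_l\le1/(2\beta)$. This proves the bounds on $g_{k+1}$.

Next, $v_k=Ae_i$ and $v_k^Tu_k=1$, so the update is performed. The off-diagonal entry $o$ of $B_k$ is $0$ for $k=0$. For $k\ge1$ it is $\beta$, by the secant equation. Evaluate (7) on the other coordinate vector and discard the positive semidefinite BFGS part. Since $q_k\ge4$,
$$q_{k+1}\ge\phi q_k\left(\beta-\frac o{q_k}\right)^2\ge\frac9{16}\phi\beta^2q_k\ge2q_k .$$
The induction is complete. The path has finite length, and $\|g_k\|\ge1/\sqrt2$.

It remains to replace $F$ by a strongly convex function. On $X=\{x_k:k\ge0\}$, use the values and gradients of $H=F-\frac14\|\cdot\|^2$. For $x,x'\in X$, the coordinates of $e=x'-x$ are both nonnegative or both nonpositive. The left-hand side of (21) is therefore
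$$\tfrac12e^T(A-\tfrac12I)e\ge\tfrac14\|e\|^2.$$
Also $\|G(x')-G(x)\|\le(\beta+\frac12)\|e\|$. Hence (21) holds with $M_0=2(\beta+\frac12)^2$.

Add $\frac14\|\cdot\|^2$ to the resulting convex extension. This gives a strongly convex function with Lipschitz gradient whose values and gradients agree with those of $F$ at every $x_k$. Since each first trial is accepted, the algorithm examines no other points and produces the same run. Dividing the function by $4\beta$ gives $B_0=I$. ■

## 6. Conclusions

The curvature hypothesis (H2) in the convergence theorem of [1] is unnecessary for SR1, PSB and the damped Broyden class, even when the objective is only continuously differentiable. A run whose gradients stayed away from zero would force the model to overestimate the observed curvature by an unbounded factor, and in that regime these updates keep the largest eigenvalue bounded above. With a Lipschitz gradient and the rules (R1)–(R3), a quantitative version of this argument gives an $O(\epsilon^{-2})$ iteration bound.

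For the undamped convex Broyden class, the hypothesis cannot be dropped in general. This includes BFGS with a steepest descent fallback.

All the positive results retain the direction assumption and the restrictions $\gamma<c_1$ and $\eta_{\max}<1$. We make no claim about superlinear convergence or numerical performance.
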